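\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage{enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cp}{\mathrm{C}}
\newcommand{\BMS}{\{\mathrm{BMS}(c)\}}
\newcommand{\cln}{c_{\mathrm{ln}}}
\newcommand{\cdeg}{c_{\mathrm{deg}}}
\newcommand{\ebsc}{\epsilon_{\mathsf{bsc}}}

\begin{document}
\title{Extremal Channels for the BMS Family of Fixed Capacity in the Less Noisy and Degradation Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Hassani and Urbanke enclosed the family of binary-input memoryless output-symmetric (BMS) channels of capacity $c$ between two channels in the degradation order. We determine the tightest enclosure by BMS channels in the less noisy order, which we show to be the weakest order that respects capacity and is preserved at variable and check nodes. The least upper bound exists for every $c\in(0,1)$. The greatest lower bound exists if and only if $c\le\cln$, a constant between $0.995$ and $0.996$. Both have two probability masses and closed-form capacities that are strictly closer to $c$ than under degradation. At $c=1/2$ the interval between the two capacities shrinks from $[0.3205,0.6243]$ to $[0.4198,0.5812]$. We also show that the earlier formula for the least degraded channel is valid only for $c\le\cdeg\approx0.5665$, give the correct formula for larger $c$, and find the least upper bound in both orders after a check node of any degree.
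\end{abstract}

\section{Introduction}
An order on binary-input memoryless output-symmetric (BMS) channels lets one analyze a code on a single channel and draw conclusions for many. For this purpose the order should respect capacity, and it should survive the variable-node and check-node operations that make up density evolution and polarization~\cite{ru08,arikan09}. Degradation is the standard example.

Let $\BMS$ be the family of BMS channels of capacity $c$, $0<c<1$. Motivated by universal polar codes, Liu, Hassani and Urbanke~\cite{lhu13} studied its greatest lower and least upper bound under degradation, which they called the least degraded and the least upgraded channel. For the capacity $\Cp^*$ of the first they stated the formula $c^2/(1-2\ebsc)$, where $\ebsc$ is the crossover probability of the binary symmetric channel (BSC) of capacity $c$. The capacity $\Cp_*$ of the second was computed numerically. Both can be far from $c$. As $c\to0$, we have $\Cp^*/c\to0$ and $\Cp_*/c\to\infty$.

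We ask how closely the family can be enclosed if {\em any} order with the two properties above may be used. The weakest such order turns out to be the less noisy order of K\"orner and Marton~\cite{km77}. Put $\theta=(1-2\ebsc)^2$, and let $\psi(t)$ be the capacity of the BSC with crossover probability $(1-\sqrt t)/2$. Among BMS channels, the least upper bound of $\BMS$ in this order always exists, and its capacity is
\[
c+(1-c)\,\psi\Big(\frac{\theta-c}{1-c}\Big)<1.28\,c
\]
(Theorem~\ref{thm-sup}). The greatest lower bound exists exactly when $c\le\cln$, where $0.995<\cln<0.996$. Its capacity is then
\[
\frac{c\,\psi(\eta)}{\eta}>0.75\,c,\qquad \eta=1-\frac{c(1-\theta)}{\theta}
\]
(Theorem~\ref{thm-inf}). Both values improve strictly on those of~\cite{lhu13}.

The comparison requires a correction to~\cite{lhu13}. The formula for $\Cp^*$ rests on a convexity property that fails at high capacity. Theorem~\ref{thm-deg} gives its exact range of validity and the correct value outside that range. It was also asked in~\cite{lhu13} what happens after one polarization step. For the check-node step, with any number of inputs, we find the least upper bound in both orders for all $c$, and the least degraded channel for $c\le\cdeg\approx0.5665$.

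The closest other results concern families whose extremes are the BSC and the binary erasure channel (BEC). This is so for fixed capacity in the more capable order~\cite{gnsw13}, but that order is not preserved by polarization~\cite{hku09,sr14}. It is also so in the less noisy order when the $\chi^2$-capacity is fixed~\cite{rp19,hs25}. Applied to $\BMS$, the latter result gives bounds of capacities $\psi(c)$ and $\theta$, that is, $0.3991$ and $0.6083$ at $c=1/2$. The less noisy order was applied to polar codes in~\cite{sr14,sw16} and to belief propagation in~\cite{rp19}.

\subsection{Channel Model}
Every BMS channel $a$ is equivalent to a BSC whose crossover probability $(1-|D|)/2$ is random and known to the receiver~\cite{ru08}. We identify $a$ with the law of $T=|D|^2\in[0,1]$ and write $\Delta_t$ for the unit mass at $T=t$. Thus $\Delta_0$ is the useless channel and $\Delta_1$ the perfect one. The BSC and the BEC in $\BMS$ are $\Delta_\theta$ and $(1-c)\Delta_0+c\Delta_1$.

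The check-node operation $\boxtimes$ multiplies independent values of $|D|$. The variable-node operation $\circledast$ turns independent values $x,y$ into $|x\pm y|/(1\pm xy)$ with probability $(1\pm xy)/2$. Both operations are commutative and associative.

\subsection{Functionals of Densities}
Let $h_2$ be the binary entropy function and $\mathsf h(x)=h_2((1-x)/2)$. Then
\[
\psi(t)=1-\mathsf h(\sqrt t)=\sum_{k\ge1}\gamma_kt^k,\quad \gamma_k=\frac1{2k(2k-1)\ln2},
\]
and $\gamma_1t\le\psi(t)\le t$. We write $\theta(v)=\psi^{-1}(v)$, $\theta=\theta(c)$ and $x_c=\sqrt\theta=1-2\ebsc$. Note that $\theta>c$.

As is common in information combining~\cite{ru08,b12}, we use the moments $m_k(a)=\E[T^k]$, which multiply under $\boxtimes$. For $s\in[0,1)$ define
\begin{align*}
\Phi_a(s)&=\E\Big[\frac{T}{1-sT}\Big]=\sum_{k\ge1}m_k(a)s^{k-1},\\
\Psi_a(s)&=\E\Big[\frac{1-T}{1-sT}\Big]=1-(1-s)\Phi_a(s).
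\end{align*}
The function $\Phi_a$ is analytic and determines $a$. The capacity is
\begin{equation}\label{eq-cap}
\Cp(a)=\E[\psi(T)]=\frac1{\ln2}\int_0^1(1-\mu)\Phi_a(\mu^2)\,\mathrm d\mu .
\end{equation}

\begin{lemma}\label{lem-concave}
If $a\ne\Delta_0$, then $1/\Phi_a$ is concave with slope at most $-1$. If $a\ne\Delta_1$, then $1/\Psi_a$ is concave. Every function $\alpha-\beta s$ with $\alpha\ge\beta\ge1$ equals $1/\Phi_a$ for some $a$.
\end{lemma}
\begin{proof}
Let $R=T/(1-sT)$, and let $S$ be either $R$ or $(1-T)/(1-sT)$. The function $F(s)=\E[S]$ has $F'=\E[SR]$ and $F''=2\E[SR^2]$. By Cauchy--Schwarz, $FF''\ge2(F')^2$, so $1/F$ is concave. Also, $(1/\Phi_a)'=-\E[R^2]/\E[R]^2\le-1$. For the last claim, put mass $1/\beta$ at $T=\beta/\alpha$ and the rest at $0$.
\end{proof}

The next lemma shows that the two-mass channels found in~\cite{lhu13} are also extremal for the kernels we need.
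\begin{lemma}\label{lem-two}
Let $g(t)=t/(1-st)$ with $s\in[0,1)$, or let $g(t)=t+\dots+t^n$. For every channel in $\BMS$,
\begin{align}
\E[g(T)]&\le c\max_{t\in[\theta,1]}\frac{g(t)}{\psi(t)},\label{eq-two-a}\\
g(1)-\E[g(T)]&\le(1-c)\max_{t\in[0,\theta]}\frac{g(1)-g(t)}{1-\psi(t)}.\label{eq-two-b}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app-two}.
\end{proof}

\subsection{Degradedness and Noisiness}
Let $\Lambda_a(z)=1-z-\E[(|D|-z)_+]$ for $z\in[0,1]$. A channel $b$ is degraded with respect to $a$ if and only if $\Lambda_b\ge\Lambda_a$~\cite{ru08,lhu13}. Since $-\Lambda_a'$ is the distribution function of $|D|$, the $\Lambda$ functions are exactly the concave functions that have slopes in $[-1,0]$ and vanish at $1$. Moreover,
\begin{equation}\label{eq-H}
1-\Cp(a)=\frac1{\ln2}\int_0^1\frac{\Lambda_a(z)}{1-z^2}\,\mathrm dz .
\end{equation}

The channel $a$ is {\em less noisy} than $b$, written $a\succeq b$, if $I(U;Y_a)\ge I(U;Y_b)$ for every Markov chain $U\to X\to(Y_a,Y_b)$. The following criterion is known~\cite{vd97,mp18,hs25}.
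\begin{lemma}\label{lem-ln}
The conditions $a\succeq b$, $\Phi_a\ge\Phi_b$ on $[0,1)$, and $\Psi_a\le\Psi_b$ on $[0,1)$ are equivalent.
\end{lemma}
\begin{proof}
For an input $X\in\{\pm1\}$ of mean $\mu$, the mutual information is $I_a(\mu)=\E[\psi(T)-\psi(\mu^2T)]$. Since $I(U;Y)=I(X;Y)-I(X;Y|U)$, we have $a\succeq b$ exactly when $I_a-I_b$ is concave. Finally, $I_a''(\mu)=-\Phi_a(\mu^2)/\ln2$.
\end{proof}

Call a relation $\sqsupseteq$ on BMS channels {\em compatible} if $a\sqsupseteq b$ implies $\Cp(a)\ge\Cp(b)$, as well as $a\circledast e\sqsupseteq b\circledast e$ and $a\boxtimes e\sqsupseteq b\boxtimes e$ for all BMS channels $e$. Degradation is compatible~\cite{ru08}. The first assertion below is essentially contained in~\cite{sr14,sw16,rp19}.
\begin{lemma}\label{lem-weakest}
The less noisy order is compatible. Conversely, if $\sqsupseteq$ is compatible, then $a\sqsupseteq b$ implies $a\succeq b$.
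\end{lemma}
\begin{proof}
The definitions give, for $s\in[0,1)$ and $t\in[0,1]$,
\begin{align}
\Phi_{a\boxtimes\Delta_t}(s)&=t\,\Phi_a(st),\label{eq-check}\\
1-m_1(a\circledast\Delta_s)&=(1-s)\Psi_a(s).\label{eq-var}
\end{align}
Let $a\succeq b$. Then \eqref{eq-cap} orders the capacities, and averaging \eqref{eq-check} over $t$ handles $\boxtimes$. Averaging \eqref{eq-var}, whose left side vanishes at $s=1$, gives $m_1(a\circledast e')\ge m_1(b\circledast e')$ for all $e'$. Taking $e'=e\circledast\Delta_s$ and using \eqref{eq-var} again handles $\circledast$.

Now let $a\sqsupseteq b$. Then the capacity of $(a\circledast\Delta_s)\boxtimes\Delta_t$ is at least that of $(b\circledast\Delta_s)\boxtimes\Delta_t$. Dividing by $\gamma_1t$ and letting $t\to0$ gives $m_1(a\circledast\Delta_s)\ge m_1(b\circledast\Delta_s)$. By \eqref{eq-var}, $\Psi_a\le\Psi_b$.
\end{proof}

Throughout, upper and lower bounds of a family are taken among BMS channels.

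\section{Greatest Lower Bound}
\subsection{The Less Noisy Order}
Our candidate is the BSC with erasures
\[
\ell_c=\Big(1-\frac c\eta\Big)\Delta_0+\frac c\eta\,\Delta_\eta,\qquad \eta=1-\frac{c(1-\theta)}\theta .
\]
It is well defined because $\eta-c=1-c/\theta>0$.

\begin{lemma}\label{lem-pair}
In the less noisy order, $\ell_c$ is the greatest lower bound of the BEC and the BSC of capacity $c$.
\end{lemma}
\begin{proof}
For the BEC and the BSC, $1/\Phi$ equals $(1-s)/c$ and $1/\theta-s$. For $\ell_c$ it equals $(1-s\eta)/c$, the line with value $1/c$ at $s=0$ and $1/\theta-1$ at $s=1$. This line is the least concave function above the first two. Apply Lemmas~\ref{lem-concave} and~\ref{lem-ln}.
\end{proof}

It remains to decide when $\ell_c$ lies below the whole family. For $v\in(0,1)$ let
\[
A(v)=\frac{\theta(v)(1-v)}{v(1-\theta(v))}>1,\qquad Q(v)=v(A(v)-1).
\]
Both functions extend smoothly to $v=0$.

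\begin{lemma}\label{lem-criterion}
We have $a\succeq\ell_c$ for all $a\in\BMS$ if and only if
\begin{equation}\label{eq-crit}
\sqrt{Q(c)}\le\sqrt{Q(v)}+\sqrt{(c-v)A(c)}
\end{equation}
for all $v\in(0,c)$. For each such $v$, \eqref{eq-crit} is equivalent to
\begin{equation}\label{eq-crit2}
vA(c)\le\Big(\sqrt{cA(v)}+\sqrt{(c-v)(A(v)-1)}\Big)^2 .
\end{equation}
\end{lemma}
\begin{proof}
For $v\in[0,c]$, the channel
\[
p_v=\frac{1-c}{1-v}\,\Delta_{\theta(v)}+\frac{c-v}{1-v}\,\Delta_1
\]
has capacity $c$. With $g(t)=t/(1-st)$, inequality \eqref{eq-two-b} says that
\begin{equation}\label{eq-pv}
\max_{a\in\BMS}\Psi_a(s)=\max_{v\in[0,c]}\Psi_{p_v}(s).
\end{equation}
So we need only test the channels $p_v$. Lemma~\ref{lem-pair} covers $v=0$ and $v=c$.

Let $0<v<c$ and $0<s<1$, and put $\tau=(1-s)/s$. Direct substitution, with $1-\eta=(1-c)/A(c)$, gives
\begin{align}
\frac{1-c}{\Psi_{p_v}(s)}&=1-v+(1-s)vA(v)\label{eq-psipv}\\
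&=1-\frac{v-Q(v)\tau}{1+\tau},\notag\\
\frac{1-c}{\Psi_{\ell_c}(s)}&=1-\frac{c}{1+A(c)\tau}.\notag
\end{align}
Hence $p_v\succeq\ell_c$ if and only if, for all $\tau>0$,
\[
(c-v)-\big(vA(c)-Q(v)-c\big)\tau+A(c)Q(v)\tau^2\ge0 .
\]
The constant and leading coefficients are positive, so this means
\begin{equation}\label{eq-disc}
vA(c)-Q(v)-c\le2\sqrt{(c-v)A(c)Q(v)} .
\end{equation}
Adding $Q(v)+(c-v)A(c)$ to both sides gives the square of \eqref{eq-crit}. Inequality \eqref{eq-disc} can also be written as
\[
\Big(\sqrt{vA(c)}-\sqrt{(c-v)(A(v)-1)}\Big)^2\le cA(v).
\]
This is equivalent to \eqref{eq-crit2}, since $(c-v)(A(v)-1)\le cA(v)$.
\end{proof}

\begin{lemma}\label{lem-convex}
The functions $A$ and $Q$ are non-decreasing and convex on $[0,1)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-convex}.
\end{proof}

\begin{lemma}\label{lem-threshold}
There is a constant $\cln\in(0.995,0.996)$ such that \eqref{eq-crit} holds for all $v\in(0,c)$ if and only if $c\le\cln$.
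\end{lemma}
\begin{proof}
Fix $v$ and regard the two sides of \eqref{eq-crit2} as functions of $c\in[v,1)$. The left side is convex by Lemma~\ref{lem-convex}. The right side is an affine function plus a positive multiple of $\sqrt{c(c-v)}$, so it is concave. The two sides agree at $c=v$. Therefore, if \eqref{eq-crit2} holds at $c$, it holds at every $c'\in(v,c)$.

Thus the admissible values of $c$ form an interval with left endpoint $0$. By continuity this interval is closed in $(0,1)$. Appendix~\ref{app-num} locates its right endpoint.
\end{proof}

\begin{theorem}\label{thm-inf}
Let $0<c<1$. The family $\BMS$ has a greatest lower bound among BMS channels in the less noisy order if and only if $c\le\cln$. In that case the bound is $\ell_c$, and
\[
\Cp(\ell_c)=\frac{c\,\psi(\eta)}{\eta}.
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem-criterion} and~\ref{lem-threshold}, $\ell_c$ is a lower bound exactly when $c\le\cln$. By Lemma~\ref{lem-pair} it is then the greatest one. It remains to show, for arbitrary $c$, that a greatest lower bound $b$ must equal $\ell_c$.

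Let $\Theta(s)=\max_{a\in\BMS}1/\Phi_a(s)$ and $\rho=1/\theta-1$. Every member of the family has $\Phi_a(0)=\E[T]\ge c$, with equality for the BEC. Hence $\Theta(0)=1/c$, and Lemma~\ref{lem-concave} gives $\Theta(s)\le1/c-s$.

The derivative of $vA(v)$ is bounded on $[0,c]$. So there is an $s_1<1$ such that \eqref{eq-psipv} decreases in $v$ whenever $s\ge s_1$. For these $s$ the maximum in \eqref{eq-pv} is attained by the BSC, and $\Theta(s)=\rho+1-s$. Consequently
\[
\beta=\sup_{s\in[0,1)}\frac{\Theta(s)-\rho}{1-s}=\sup_{s\in[0,s_1]}\frac{\Theta(s)-\rho}{1-s}
\]
is finite and at least $1$.

The lines $1/c-s$ and $\rho+\beta(1-s)$ lie above $\Theta$. By Lemma~\ref{lem-concave} they represent lower bounds of the family. Since $b$ is the greatest lower bound,
\[
\Theta(s)\le\frac1{\Phi_b(s)}\le\min\Big\{\frac1c-s,\ \rho+\beta(1-s)\Big\}.
\]
In particular, $1/\Phi_b$ equals $1/c$ at $0$ and tends to $\rho$ at $1$. By concavity, the quotient $(1/\Phi_b(s)-\rho)/(1-s)$ is non-decreasing. It is therefore at least $\beta$ at $s_1$, and it is at most $\beta$ everywhere. So $1/\Phi_b$ is affine on $[s_1,1)$, and by analyticity on $[0,1)$. Its endpoint values show that $b=\ell_c$.
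\end{proof}

\begin{corollary}\label{cor-polar}
Let $c\le\cln$. Polar codes designed for $\ell_c$, of any fixed rate below $\Cp(\ell_c)$, have vanishing block error probability under successive cancellation decoding, uniformly over all sequences of independent BMS channels that have capacity at least $c$ each and are known to the decoder.
\end{corollary}
\begin{proof}
Each channel in the sequence can be degraded to capacity $c$ by erasures, so it is less noisy than $\ell_c$. By Lemma~\ref{lem-weakest}, each synthetic channel has at most the entropy $1-\Cp$ of its counterpart for $\ell_c$. Error probability is at most entropy, and entropy is at most the Bhattacharyya parameter~\cite{ru08}. For $\ell_c$, the sum of these parameters over the information set tends to zero~\cite{arikan09}.
\end{proof}

\subsection{The Degradation Order}
Let $\chi(z)=(1-z)/\mathsf h(z)$. By \cite[Theorem~3]{lhu13}, the pointwise maximum of $\Lambda_a$ over $\BMS$ is
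\[
\overline\Lambda(z)=\begin{cases}(1-c)\chi(z),&0\le z\le x_c,\\ 1-z,&x_c\le z\le1.\end{cases}
\]
The least degraded channel corresponds to the least concave majorant $\Lambda^*$ of $\overline\Lambda$. In \cite[Corollary~4]{lhu13} this majorant is taken to be linear on $[0,x_c]$, which is not always correct. For $\ebsc=0.01$ and $z=0.82$, the line has value $0.0299\ldots$, whereas $\overline\Lambda(z)=0.0333\ldots$

\begin{lemma}\label{lem-chi}
The equation
\begin{equation}\label{eq-eps}
h_2(\epsilon)^2=2\epsilon h_2(\epsilon)-(1-2\epsilon)\log_2(1-\epsilon)
\end{equation}
has a unique root $\epsilon_\circ$ in $(0,\frac12)$. Put $x_\circ=1-2\epsilon_\circ$. The chord slope $\sigma(z)=(\chi(z)-1)/z$ increases strictly on $(0,x_\circ]$ and decreases strictly on $[x_\circ,1)$. The function $\chi$ is decreasing, and it is concave on $[x_\circ,1)$.
\end{lemma}
\begin{proof}
With $z=1-2\epsilon$ we have $\chi'(z)=\log_2(1-\epsilon)/h_2(\epsilon)^2<0$. Put $L=-\ln(1-\epsilon)$ and $M=-\ln\epsilon$. Differentiating again shows that $\chi''(z)$ has the sign of
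\[
1+2L-\Big(2-\frac{\mathrm e^L-1}{L}\Big)M .
\]
As $\epsilon$ runs over $(0,\frac12)$, the quantity $(\mathrm e^L-1)/L$ increases from $1$ to $1/\ln2<2$. So the displayed expression increases strictly from $-\infty$ to $2$. Hence, as $z$ grows, $\chi''$ is first positive and then negative.

The function $z^2\sigma'(z)=z\chi'(z)-\chi(z)+1$ vanishes at $0$, has derivative $z\chi''(z)$, and tends to $-\infty$ as $z\to1$. It therefore has exactly one zero in $(0,1)$, and this zero lies beyond the inflection point of $\chi$. The equation for the zero is \eqref{eq-eps}.
\end{proof}

Numerically, $\epsilon_\circ\approx0.0891$. We set $\cdeg=1-h_2(\epsilon_\circ)\approx0.5665$.

\begin{theorem}\label{thm-deg}
Let $0<c<1$. The function $\Lambda^*$ of the least degraded channel of $\BMS$ is obtained by replacing $\overline\Lambda$ with its chord on $[0,\min\{x_c,x_\circ\}]$. If $c\le\cdeg$, then $\Cp^*=c^2/x_c$. If $c>\cdeg$, then $\Cp^*<c^2/x_c$ and
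\begin{multline}\label{eq-correct}
\Cp^*=1+\log_2(1-\ebsc)\\
-(1-c)\bigg[K+\frac1{\ln2}\int_{\ebsc}^{\epsilon_\circ}\frac{\mathrm d\epsilon}{(1-\epsilon)h_2(\epsilon)}\bigg],
\end{multline}
where
\[
K=\frac{1-\cdeg^2/x_\circ+\log_2(1-\epsilon_\circ)}{1-\cdeg}\approx1.095 .
\]
\end{theorem}
\begin{proof}
The stated function lies above $\overline\Lambda$ because $\sigma$ increases up to $x_\circ$. It is decreasing and concave on $[0,x_c]$, since for $x_\circ<x_c$ the chord is tangent at $x_\circ$. It is at most $1-z$, with equality from $x_c$ on, so it is concave on $[0,1]$. Every concave majorant of $\overline\Lambda$ lies above the chord. This proves the first claim.

For $c\le\cdeg$ we have $x_c\le x_\circ$. The channel is then $(1-c/x_c)\Delta_0+(c/x_c)\Delta_\theta$, of capacity $c^2/x_c$.

For $c>\cdeg$ we have $\sigma(x_\circ)>\sigma(x_c)$. So $\Lambda^*$ lies strictly above its chord on $(0,x_c)$, and \eqref{eq-H} gives $\Cp^*<c^2/x_c$. Now split \eqref{eq-H} at $x_\circ$ and $x_c$. The last part equals $-\log_2(1-\ebsc)$. The middle part becomes the integral term of \eqref{eq-correct} under $z=1-2\epsilon$. The first part is $1-c$ times a constant, and the case $c=\cdeg$ identifies this constant as $K$.
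\end{proof}

As $c\to1$, \eqref{eq-correct} gives $1-\Cp^*\sim(1-c)\ln\ln\frac1{1-c}$, whereas $1-c^2/x_c\sim2(1-c)$.

For $d\ge1$, let $\mathcal F_d(c)$ denote either of the two families
\begin{gather*}
\{a^{\boxtimes d}:a\in\BMS\},\\
\{a_1\boxtimes\dots\boxtimes a_d:a_1,\dots,a_d\in\BMS\}.
\end{gather*}
All statements below hold for both. The case $d=1$ is $\BMS$, and $d=2$ is the check-node half of one polarization step. Both families contain the BSC $\Delta_{\theta^d}$ and the BEC of capacity $c^d$.

\begin{corollary}\label{cor-degd}
If $c\le\cdeg$, the least degraded channel of $\mathcal F_d(c)$ is $(1-q)\Delta_0+q\Delta_{\theta^d}$, where $q=(c/x_c)^d$.
\end{corollary}
\begin{proof}
This is the $d$-th $\boxtimes$-power of the channel in Theorem~\ref{thm-deg}, so it is degraded with respect to all of $\mathcal F_d(c)$. Its $\Lambda$ function is the polygon through $(0,1-c^d)$, $(x_c^d,1-x_c^d)$ and $(1,0)$. The first vertex lies on the $\Lambda$ function of the BEC in the family, and the other two on that of the BSC. By concavity, the $\Lambda$ function of any lower bound lies above the polygon.
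\end{proof}

\section{Least Upper Bound}
\subsection{The Less Noisy Order}
Here no threshold occurs. The main step is a bound on partial sums of moments, for which we need one estimate on $\psi$.

\begin{lemma}\label{lem-elast}
Let $\nu(t)=t\psi'(t)/\psi(t)$. If $t\in(0,1)$ and $\psi(t)\le t^j$ for an integer $j\ge1$, then $\nu(t)\ge(j+1)/2$.
\end{lemma}
\begin{proof}
Let $N$ take the value $k\ge1$ with probability $\gamma_kt^k/\psi(t)$. Then $\nu(t)=\E[N]\ge1$, which settles $j=1$. Moreover, $t\nu'(t)$ is the variance of $N$. Since $k(k-\frac12)\gamma_k=\gamma_1/2$ and $\psi(t)\ge\gamma_1t$, we get for all $t\in(0,1)$
\begin{align*}
t\nu'(t)&=\E[N(N-\tfrac12)]-\nu(t)(\nu(t)-\tfrac12)\\
&\le\frac1{2(1-t)}-\frac12\le\frac1{2\ln(1/t)} .
\end{align*}
Write $t=\mathrm e^{-y}$. Integration gives $\nu(\mathrm e^{-r})\le\nu(t)+\frac12\ln(y/r)$ for $0<r\le y$. Hence
\[
jy\le-\ln\psi(t)=\int_0^y\nu(\mathrm e^{-r})\,\mathrm dr\le y\big(\nu(t)+\tfrac12\big).
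\]
So $\nu(t)\ge j-\frac12$, which is at least $(j+1)/2$ for $j\ge2$.
\end{proof}

\begin{lemma}\label{lem-major}
Let $M_k=\max\{\theta^k,c\}$. For every $a\in\BMS$ and every $n\ge1$,
\[
\sum_{k=1}^nm_k(a)\le\sum_{k=1}^nM_k .
\]
\end{lemma}
\begin{proof}
Let $R(t)=\sum_{k=1}^n\max\{t^k/\psi(t),1\}$. By \eqref{eq-two-a}, the left side is at most $c\max_{t\in[\theta,1]}R(t)$. The right side is $cR(\theta)$. So it suffices to show that $R$ is non-increasing.

Since $t^k$ decreases in $k$ and $t\ge\psi(t)$, we have $R=\max_{1\le j\le n}R_j$, where
\[
R_j(t)=\frac{t+\dots+t^j}{\psi(t)}+n-j .
\]
Fix $t\in(0,1)$ and an index $j$ that attains the maximum. Then $\psi(t)\le t^j$; for $j\ge2$ this follows from $R_j(t)\ge R_{j-1}(t)$. The derivative $R_j'(t)$ has the sign of
\[
\frac{t+2t^2+\dots+jt^j}{t+t^2+\dots+t^j}-\nu(t).
\]
The fraction is an average of $1,\dots,j$ with decreasing weights, so it is at most $(j+1)/2$. By Lemma~\ref{lem-elast}, $R_j'(t)\le0$. Thus the continuous function $R$ has a non-positive right derivative on $(0,1)$.
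\end{proof}

\begin{theorem}\label{thm-sup}
For every $c\in(0,1)$ and $d\ge1$, the family $\mathcal F_d(c)$ has a least upper bound among BMS channels in the less noisy order. It is
\[
u_{c,d}=(1-c^d)\Delta_\xi+c^d\Delta_1,\qquad \xi=\frac{\theta^d-c^d}{1-c^d},
\]
and its capacity is $c^d+(1-c^d)\psi(\xi)$.
\end{theorem}
\begin{proof}
Write $u=u_{c,d}$, and let $a=a_1\boxtimes\dots\boxtimes a_d$ with all $a_i\in\BMS$. By Lemma~\ref{lem-major} and summation by parts, $\sum_kw_km_k(a_i)\le\sum_kw_kM_k$ for every non-negative, non-increasing, summable sequence $(w_k)$. The sequences $s^{k-1}$, $m_k(a_i)$ and $M_k$ are all non-increasing. We may therefore replace one factor at a time to obtain
\[
\Phi_a(s)=\sum_{k\ge1}s^{k-1}\prod_{i=1}^dm_k(a_i)\le\sum_{k\ge1}s^{k-1}M_k^d .
\]
The mass of $u$ at $1$ gives $m_k(u)\ge c^d$. Since $m_1(u)=\theta^d$, Jensen's inequality gives $m_k(u)\ge\theta^{dk}$. Hence $M_k^d\le m_k(u)$, and $u\succeq a$.

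Now let $b\ne\Delta_1$ be any upper bound. Comparison with the BSC in the family gives $1/\Psi_b(0)\ge1/(1-\theta^d)$. Comparison with the BEC gives $1/\Psi_b(s)\ge1/(1-c^d)$ for all $s$. The function $1/\Psi_u(s)=(1-s\xi)/(1-\theta^d)$ is the line that takes these two values at $s=0$ and $s=1$. Since $1/\Psi_b$ is concave, it lies above this line. Thus $b\succeq u$.
\end{proof}

\subsection{The Degradation Order}
The case $d=1$ of the next theorem is equivalent to \cite[Theorem~11]{lhu13}.

\begin{theorem}\label{thm-upd}
For every $c\in(0,1)$ and $d\ge1$, the least upgraded channel of $\mathcal F_d(c)$ has the $\Lambda$ function
\[
\Lambda_*(z)=1-z-\max_{x\in[x_c,1]}\Big(\frac{c}{1-\mathsf h(x)}\Big)^d(x^d-z).
\]
\end{theorem}
\begin{proof}
A pointwise minimum of $\Lambda$ functions is a $\Lambda$ function. So it suffices to show that $\Lambda_*$ is the pointwise minimum over the family. This is clear at $z=1$, so fix $z<1$.

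Let $\phi=1-\mathsf h$, and let $y$ attain the maximum. The maximum is positive, so $y^d>z$. Also $y<1$, because $\phi'(x)\to\infty$ as $x\to1$. Put
\[
r=\frac{y^d}{y^d-z}\ge1,\qquad p=\frac{y\phi'(y)}{\phi(y)} .
\]
The logarithmic derivative of the objective at $y$ is $d(r-p)/y$. Hence $r\le p$, and either $r=p$ or $\phi(y)=c$.

The power series of $\phi$ has non-negative coefficients, so $\ln\phi$ is convex in $\ln x$. This gives $(x/y)^p\le\phi(x)/\phi(y)$ on $[0,1]$. For each channel in $\BMS$ we conclude that
\[
\E[(|D|/y)^r]\le(c/\phi(y))^{r/p}=c/\phi(y).
\]
The convex function $w\mapsto(y^d-z)(w/y^d)^r$ is non-negative and has the tangent $w-z$ at $w=y^d$. It therefore dominates $(w-z)_+$. By independence,
\[
\E\big[(|D_1|\cdots|D_d|-z)_+\big]\le(y^d-z)(c/\phi(y))^d .
\]
Equality holds when each $|D_i|$ equals $y$ with probability $c/\phi(y)$ and is zero otherwise.
\end{proof}

\section{Comparison and Numerical Results}
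We return to $d=1$ and write $u_c=u_{c,1}$.

\begin{corollary}\label{cor-compare}
For all $c\in(0,1)$ we have $\Cp(u_c)<\min\{\Cp_*,1.28\,c\}$. For $c\le\cln$ we have $\Cp(\ell_c)>\max\{\Cp^*,0.75\,c\}$. In contrast, $\Cp^*/c\to0$ and $\Cp_*/c\to\infty$ as $c\to0$.
\end{corollary}
\begin{proof}
By \eqref{eq-cap}, if $a\succeq b$ and $m_1(a)>m_1(b)$, then $\Cp(a)>\Cp(b)$. The least upgraded channel is less noisy than $u_c$. It has $\E|D|=x_c$ with $|D|$ non-constant, so its $m_1$ exceeds $\theta=m_1(u_c)$. Likewise, $\ell_c$ is less noisy than the least degraded channel. The latter has $\E|D|=c$ and $|D|\le x_c<1$, so its $m_1$ is below $c=m_1(\ell_c)$.

Next, $\psi(t)/t$ is increasing and $\xi\le\theta$. Hence
\[
\Cp(u_c)\le c+(\theta-c)\frac c\theta\le(2-\gamma_1)c<1.28\,c .
\]
Since $\gamma_k\le\gamma_1$, we have $\eta=1-(1-\theta)\psi(\theta)/\theta\ge1-\gamma_1$. Thus $\Cp(\ell_c)/c\ge\gamma_1+\gamma_2(1-\gamma_1)>0.75$.

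For small $c$ we have $\Cp^*/c=c/x_c\le x_c\to0$. Finally, take $x=2z$ in Theorem~\ref{thm-upd} and use $1-\mathsf h(x)\le x^2$. This gives $1-z-\Lambda_*(z)\ge c/(4z)$ on $[x_c/2,1/2]$. By \eqref{eq-H}, $\Cp_*\ge\frac c4\log_2(1/x_c)$.
\end{proof}

Table~\ref{tab-gap} lists the gaps to $c$ in the two orders. At $c=1/2$, Corollary~\ref{cor-polar} gives universal polar codes at all rates below $\Cp(\ell_c)\approx0.4198$. The least degraded channel gives $0.3205$, and the bound computed in~\cite{hku09} with one polarization step is $0.404$.

\begin{table}[!htb]
\centering
\caption{Capacity gaps. Values of $\Cp_*-c$ are from~\cite{lhu13}. Starred entries use \eqref{eq-correct} and replace $0.1516$ and $0.0684$ in~\cite{lhu13}.}
\label{tab-gap}
\begin{tabular}{ccccc}
\toprule
$c$ & $c-\Cp^*$ & $c-\Cp(\ell_c)$ & $\Cp_*-c$ & $\Cp(u_c)-c$\\
\midrule
$0.1$ & $0.0728$ & $0.0227$ & $0.0686$ & $0.0257$\\
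$0.3$ & $0.1552$ & $0.0591$ & $0.1185$ & $0.0635$\\
$0.5$ & $0.1795$ & $0.0802$ & $0.1243$ & $0.0812$\\
$0.7$ & $0.1533^{*}$ & $0.0798$ & $0.0995$ & $0.0755$\\
$0.9$ & $0.0754^{*}$ & $0.0446$ & $0.0446$ & $0.0388$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Open Problems}
We determined the least upper bound of $\BMS$ in the less noisy order, and the greatest lower bound whenever it exists. By Lemma~\ref{lem-weakest}, no compatible relation admits tighter bounding channels. This optimality concerns the replacement of the family by a single channel; it is not a converse for the compound rate of polar codes.

Three questions remain open. For $c>\cln$, we do not know the highest capacity of a less noisy lower bound, which lies between $\Cp(\ell_{\cln})$ and $\Cp(\ell_c)$. For $d\ge2$, we found the greatest lower bound of $\mathcal F_d(c)$ only under degradation and for $c\le\cdeg$. Finally, we have not treated the variable-node half of the question in~\cite{lhu13}.

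\appendix
\subsection{Proof of Lemma~\ref{lem-two}}\label{app-two}
Write $g(t)=\sum_{k\ge1}g_kt^k$. The sequence $g_k/\gamma_k$ is unimodal. In the first case it is proportional to the log-concave sequence $k(2k-1)s^{k-1}$. In the second it increases up to $k=n$ and then vanishes. So for every $\lambda>0$ the coefficients of $g'-\lambda\psi'$ change sign at most twice. By Descartes' rule of signs for power series~\cite[Part~V]{ps76}, this function has at most two zeros in $(0,1)$.

The ratio $g'/\psi'$ is positive and tends to $0$ as $t\to1$. If it were not unimodal, some $g'-\lambda\psi'$ would take the signs $+,-,+,-$ in this order and have three zeros. Hence $G=g\circ\psi^{-1}$ is convex on $[0,v_0]$ and concave on $[v_0,1]$ for some $v_0\in[0,1]$.

We claim that for any continuous $G$ of this shape with $G(0)=0$, and any random variable $V\in[0,1]$ of mean $c$,
\[
\E[G(V)]\le c\max_{v\in[c,1]}G(v)/v .
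\]
If $v_0=0$, this follows from Jensen's inequality. Otherwise $G(v)/v$ is non-decreasing on $(0,v_0]$, so it attains its maximum at some $v_1\ge v_0$. Replacing $G$ by its chord on $[0,v_1]$ gives a concave majorant of $G$. Its value at $c$ is $cG(v)/v$ with $v=\max\{c,v_1\}$, and Jensen's inequality proves the claim.

Taking $V=\psi(T)$ gives \eqref{eq-two-a}. The function $w\mapsto G(1)-G(1-w)$ is also convex and then concave. Applying the claim to it and to $1-V$, of mean $1-c$, gives \eqref{eq-two-b}.\qed

\subsection{Proof of Lemma~\ref{lem-convex}}\label{app-convex}
The formulas
\begin{align*}
\psi(t)&=\frac t{\ln2}\int_0^1\frac{1-\mu}{1-\mu^2t}\,\mathrm d\mu\\
&=\frac{(1+x)\ln(1+x)+(1-x)\ln(1-x)}{2\ln2},\quad x^2=t,
\end{align*}
extend $\psi$ analytically to $\Omega=\mathbb C\setminus[1,\infty)$. The integral is positive for real $t<1$ and has non-zero imaginary part for non-real $t$. So $\psi(t)/t$ has no zero in $\Omega$, and
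\[
B(t)=\frac{t}{1-t}\Big(\frac1{\psi(t)}-1\Big)
\]
is analytic there. On $(0,1)$ we have $B=A\circ\psi$.

For $r>1$ and $x=\sqrt r$, the boundary value of $\psi$ from above is
\[
\psi_+(r)=\frac{(x+1)\ln(x+1)-(x-1)\big(\ln(x-1)-\mathrm i\pi\big)}{2\ln2}.
\]
Its real and imaginary parts are positive and increasing in $r$. Therefore $\operatorname{Im}B_+=\kappa\operatorname{Im}\psi_+$, where
\[
\kappa(r)=\frac{r}{(r-1)\,|\psi_+(r)|^2}
\]
is positive and decreasing.

The closed form shows that $|\psi(t)|\sim\pi|t|^{1/2}/(2\ln2)$ as $|t|\to\infty$, so $B$ is bounded at infinity. It also shows that $\psi$ is bounded and $B=O(\ln(1/|1-t|))$ near $t=1$. Let $F$ be $\psi$ or $B$, and apply Cauchy's formula for $F'$ on a keyhole contour around the cut. The contributions of both circles vanish in the limit, which leaves
\[
F'(t)=\frac1\pi\int_1^\infty\frac{\operatorname{Im}F_+(r)}{(r-t)^2}\,\mathrm dr,\qquad 0<t<1 .
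\]
Hence
\[
A'(\psi(t))=\frac{B'(t)}{\psi'(t)}=\int\kappa\,\mathrm dP_t>0,
\]
where $P_t$ is the probability measure on $(1,\infty)$ with density proportional to $\operatorname{Im}\psi_+(r)/(r-t)^2$.

For $t<t'$, the density of $P_{t'}$ with respect to $P_t$ is proportional to $((r-t)/(r-t'))^2$, which decreases in $r$. Two decreasing functions are non-negatively correlated under $P_t$. Thus $\int\kappa\,\mathrm dP_{t'}\ge\int\kappa\,\mathrm dP_t$, and $A$ is increasing and convex. So is $Q$, being the product of the non-negative increasing convex functions $v$ and $A(v)-1$.\qed

\subsection{Location of $\cln$}\label{app-num}
Only finitely many evaluations of elementary functions are needed. At $v=1-h_2(\epsilon)$, with $\bar\epsilon=1-\epsilon$, we have $A(v)=1+Q(v)/v$ and
\begin{align*}
Q(v)&=\frac{h_2(\epsilon)}{4\epsilon\bar\epsilon}-1,\\
Q'(v)&=\frac1{4\epsilon\bar\epsilon}\bigg(\frac{4(1-2\epsilon)(Q(v)+1)}{\log_2(\bar\epsilon/\epsilon)}-1\bigg).
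\end{align*}

First let $c=1-h_2(0.00031)<0.996$ and $v=1-h_2(0.004)$. The left side of \eqref{eq-crit} exceeds $1.508$, and the right side is below $1.499$. So $\cln<0.996$.

Next let $c=1-h_2(0.00039)=0.99502\ldots$, for which $A(c)=3.2038\ldots$ and $\sqrt{Q(c)}<1.481$. If $1-v\ge0.7$, then $\sqrt{(c-v)A(c)}>1.49$ and \eqref{eq-crit} holds. For the remaining $v$ we use the convexity of $Q$. Wherever the tangent of $Q$ at $v_0$ is non-negative, the right side of \eqref{eq-crit} is at least
\[
J(v)=\sqrt{Q(v_0)+Q'(v_0)(v-v_0)}+\sqrt{(c-v)A(c)} .
\]
Since $J$ is concave, it suffices to check $J\ge\sqrt{Q(c)}$ at the two ends of an interval. Table~\ref{tab-cert} does so for six intervals that cover $1-c\le1-v\le0.7$. In the first row $v_0=c$, so equality at $v=c$ is exact. Hence $\cln>0.995$.\qed

\begin{table}[!htb]
\centering
\caption{Tangents at $v_0=1-h_2(\epsilon)$ and lower bounds on $J$ at the two ends of each interval.}
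\label{tab-cert}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{cccccc}
\toprule
$\epsilon$ & $Q(v_0)$ & $Q'(v_0)$ & range of $1-v$ & left & right\\
\midrule
$0.00039$ & $2.19291$ & $81.44$ & $[1-c,\,0.008]$ & $\sqrt{Q(c)}$ & $1.493$\\
$0.001$ & $1.85479$ & $35.96$ & $[0.008,\,0.016]$ & $1.504$ & $1.487$\\
$0.002$ & $1.60697$ & $19.89$ & $[0.016,\,0.0275]$ & $1.492$ & $1.482$\\
$0.004$ & $1.36084$ & $11.10$ & $[0.0275,\,0.054]$ & $1.482$ & $1.482$\\
$0.01$ & $1.04023$ & $5.212$ & $[0.054,\,0.16]$ & $1.482$ & $1.496$\\
$0.08$ & $0.36610$ & $1.028$ & $[0.16,\,0.7]$ & $1.488$ & $1.736$\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
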